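# The Complexity of Recognizing Irreducible Networks and Atomic Fibers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reformulation of a survivable network design problem by means of integer Minkowski programs has one variable for each irreducible network. We determine how hard it is to recognize these networks. For integral routings of two commodities, the problem is complete for $\Pi_3^p$, the third level of the polynomial hierarchy. For fractional routings, and for integral arc flows of one commodity, it is $\Pi_2^p$-complete, already for survivable networks with two nodes. Recognizing atomic fibers is $\Pi_3^p$-complete in general and coNP-complete for $1\times3$ matrices. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, this gives a negative answer to a question of Hemmecke on short generating functions.

## 1. Introduction

Consider a telecommunications network with installed capacities $c$ and demands $d$. Sometimes the capacities and demands can be divided between two smaller networks without losing any way of routing the traffic. The set of feasible routings is then the Minkowski sum of the two smaller routing sets. A network without such a division is called *irreducible*.

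Eisenschmidt, Köppe and Laugier (2006) showed that every digraph carries only finitely many irreducible networks. They rewrote the survivable network design problem as an integer linear program with one column for each of them, and they proposed generating these columns on demand. This raises a basic question: *how hard is it to tell whether a given network is one of the columns?*

The underlying algebraic objects are the *atomic fibers* of Adams et al. (1999) and Maclagan (2001) and the *integrally indecomposable polytopes* of Henk et al. (2003). Algorithms for listing atomic fibers are due to Hemmecke (2004) and Eisenschmidt, Hemmecke and Köppe (2007). Hemmecke observed that listing them is NP-hard, by comparison with Hilbert bases. He asked whether, in fixed dimension, their right-hand sides have a short rational generating function that can be computed in polynomial time.

The closest hardness results known to us concern the first level of the polynomial hierarchy. Gao and Lauder (2001) proved that integral decomposability of a lattice polygon, given by its vertices, is NP-complete. For an explicitly listed set of integers, it is NP-complete to decide whether it is a nontrivial sum $X+Y$ (Kim and Roush, 2005) or a sum $X+X$ (Abboud et al., 2024). Tiwary (2008) showed that it is hard to verify a given Minkowski sum of polytopes described by inequalities.

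These results do not settle our question. A routing set may be exponentially large, and its summands are not given. Moreover, it consists of *all* lattice points of a polytope, so a reduction cannot place holes in it at will.

### Contribution of this paper

We obtain the following classification.

| Property to be recognized | Complete for | Hard already for |
|---|---|---|
| irreducible network, integral routings | $\Pi_3^p$ | two commodities, unary data, node-arc or path formulation |
| irreducible network, integral arc flows of one commodity | $\Pi_2^p$ | survivable two-node networks |
| irreducible network, fractional routings | $\Pi_2^p$ | the same networks |
| atomic fiber | $\Pi_3^p$ | unary data |
| atomic fiber, fixed dimension | coNP | $1\times3$ matrices |
| indecomposable polytope, given by inequalities | NP | routing polytopes of two-node networks |

The decision version of the design problem, with a list of failure states, lies in NP. Thus recognizing a single column of the reformulation is harder than the problem being reformulated, unless the polynomial hierarchy collapses.

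### Outline

Section 2 contains the definitions and the upper bounds. In Section 3 we encode three alternating quantifiers in one fiber, and in Section 4 we treat fixed dimension. We return to networks in Section 5, for two commodities, and in Section 6, for one commodity.

## 2. Decompositions of fibers

### 2.1. Definitions and first results

Let $A\in\mathbb Z^{m\times n}$, and put $P_b=\{z\in\mathbb R^n_+:Az=b\}$ and $P^I_b=P_b\cap\mathbb Z^n$. We always assume $P_0=\{0\}$, so that all these sets are bounded. Numbers are encoded in binary unless stated otherwise.

**Definition 2.1.**

1. A nonempty fiber $P^I_b$ with $b\ne0$ is *atomic* if there are no $b',b''\neq0$ with $P^I_b=P^I_{b'}+P^I_{b''}$.
2. A polytope is *indecomposable* if all its Minkowski summands are translates of non-negative multiples of it.
3. A finite set $F\subseteq\mathbb Z^n$ is a *sumset* if $F=X+Y$ with $X,Y\subseteq\mathbb Z^n$ and $|X|,|Y|\ge2$.
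4. A subset of $\mathbb R^n_+$ is *tight* if every coordinate vanishes at one of its points.

In a sumset we may translate so that $0\in Y$. Then $X\subseteq F$ and $Y\subseteq F-F$. Hence being a sumset is invariant under injective affine maps $\mathbb Z^n\to\mathbb Z^{n'}$.

**Lemma 2.2.** *A tight fiber $P^I_b$ with $b\ne0$ is atomic if and only if it is not a sumset.*

*Proof.* Let $P^I_b=P^I_{b'}+P^I_{b''}$ with $b',b''\ne0$. If $P^I_{b'}=\{x\}$, then $x\le z$ for all $z\in P^I_b$, so $x=0$ and $b'=0$. Therefore both summands have at least two points.

Conversely, let $P^I_b=X+Y$ with $|X|,|Y|\ge2$. Coordinatewise minima are additive, so after opposite translations both $X$ and $Y$ are non-negative. The map $z\mapsto Az$ has a constant value $b'$ on $X$ and a constant value $b''$ on $Y$. Thus
$$P^I_b=X+Y\subseteq P^I_{b'}+P^I_{b''}\subseteq P^I_b .$$
Since $P_0=\{0\}$, neither $b'$ nor $b''$ is zero. ∎

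All our digraphs are acyclic, so no circulations have to be truncated. Parallel arcs are allowed. A routing is a vector of arc flows for each commodity (*node-arc formulation*) or a vector of path flows (*path formulation*). In the latter case the list of paths is part of the input.

**Definition 2.3.** Fix a formulation and either integral or fractional routings. A *split* of a feasible network is a representation $(c,d)=(c',d')+(c'',d'')$ with non-negative *parts* whose routing sets add up to the routing set of $(c,d)$. A feasible nonzero network is *irreducible* if it has no split into two nonzero integer parts.

Appending slack variables to the routings does not change the splits. In particular, in the integral path formulation the irreducible networks are exactly the atomic fibers of the constraint matrix.

**Lemma 2.4.** *For one commodity in the node-arc formulation, integral and fractional routings give the same splits into integer parts.*

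*Proof.* Flow polytopes with integer data are integral. If the integral routing sets add up, then so do their convex hulls. Conversely, let the polytopes add up, and let $f$ be an integral routing. The flows $f'$ of value $d'$ with $\max(0,f-c'')\le f'\le\min(f,c')$ form a nonempty integral polytope. Any integer point of it decomposes $f$. ∎

### 2.2. Upper bounds

**Lemma 2.5.** *Each problem in the table of Section 1 belongs to the class stated there.*

*Proof.* A nonempty fiber with $b\neq0$ fails to be atomic exactly when
$$\exists\, b'\notin\{0,b\}\quad\forall z\in P^I_b\quad\exists z'\in P^I_{b'}:\ z'\le z .$$
All these vectors have polynomial size, and nonemptiness is in NP. This gives membership in $\Pi_3^p$. For networks we restrict $b'$ to the vectors arising from $0\le(c',d')\le(c,d)$.

For fractional routings it suffices to let $z$ run through the vertices, and the last quantifier becomes a linear program. Together with Lemma 2.4 this gives both $\Pi_2^p$ bounds.

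In fixed dimension, one can count in polynomial time the elements of an integral linear image of the lattice points of a rational polytope (Barvinok and Woods, 2003). Given $b'$, we can therefore compare $|P^I_{b'}+P^I_{b-b'}|$ with $|P^I_b|$. This gives membership in coNP.

For polytopes we use a form of the criterion of McMullen (1973) and Meyer (1974). By passing to slack variables and subtracting their minima, we represent a polytope of positive dimension as a tight $P_b$. As in Lemma 2.2, its summands are the translates of those $P_{b'}$ with $P_{b'}+P_{b-b'}=P_b$. These are tight too, so they are homothetic to $P_b$ exactly when $b'\in\mathbb Rb$.

Let $L$ be the intersection, over all vertices $v$, of the spaces spanned by the columns $A_j$ with $v_j>0$. Every such $b'$ lies in $L$. Conversely, let $b^\circ\in L$. For each vertex $v$, write $b^\circ=Av^\circ$ with $\operatorname{supp}v^\circ\subseteq\operatorname{supp}v$. The vectors $v/2\pm\varepsilon v^\circ$ show that $P_b=P_{b/2+\varepsilon b^\circ}+P_{b/2-\varepsilon b^\circ}$ for small $\varepsilon>0$. Hence $P_b$ is indecomposable if and only if $L=\mathbb Rb$. This is certified by at most $m$ vertices. ∎

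## 3. The general case: Three quantifiers in one fiber

We will construct a set of lattice points which is a sumset exactly when a given sentence is true. Its pieces are placed over a skeleton with essentially one decomposition. Over all but one point of the skeleton, the pieces constrain the summands to encode a truth assignment. Over the remaining point, they must cover a box.

The use of a rigid skeleton, and of extra pieces that cover irrelevant points, also occurs in Abboud et al. (2024). Here the resulting set must in addition have a short description by linear inequalities.

### 3.1. The skeleton

Let $J$ be a set of $r\ge6$ *labels*. Put $\Delta=\{e_j:j\in J\}\subseteq\mathbb Z^J$ and $M=\Delta-\Delta$. Every nonzero point of $M$ has a unique representation $e_j-e_l$.

**Lemma 3.1.** *If $M=M_1+M_2$ with $|M_1|,|M_2|\ge2$, then $\{M_1,M_2\}=\{\Delta+t,-\Delta-t\}$ for some $t$.*

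*Proof.* Translate so that $0\in M_1\cap M_2$. Then $M_1,M_2\subseteq M$. If $0\ne e_a-e_b\in M_1$, every nonzero point of $M_2$ has the form $e_b-e_l$ or $e_j-e_a$. Thus $|M_2|\le2r-2$, and likewise $|M_1|\le 2r-2$. Since $|M|=r^2-r+1$, both sets have more than $r/2\ge3$ points.

Two nonzero points of $M_2$ therefore have the same form. After negating both sets if necessary, they are $e_b-e_l$ and $e_b-e_{l'}$. This forces $M_1\subseteq\Delta-e_b$. Two nonzero points of $M_1$ then force $M_2\subseteq e_b-\Delta$. By uniqueness of the representations, both inclusions are equalities. ∎

### 3.2. Encoding a bit in the plane

A *box* is a product of integer intervals. We use the sets
$$O=\{(0,0)\},\quad E=\{(0,0),(1,0)\},\quad W=\{(0,0),(0,1)\},\quad U=\{(0,0),(1,2)\},$$
and $D=(E+U)\cup\{(1,1)\}$. Thus $D$ consists of all lattice points of the parallelogram $\operatorname{conv}(E+U)$.

A planar box $C$ with at least three rows and three columns can be written as $C=R+W+E$, where $R$ is a box with at least two rows. We define ordered pairs of sets that depend on a bit:

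| | bit $0$ | bit $1$ |
|---|---|---|
| positive pair | $(U,\ E)$ | $(D,\ O)$ |
| negative pair | $(O,\ D)$ | $(E,\ U)$ |
| $C$-pair | $(R,\ W+E)$ | $(R+E,\ W)$ |

Every set in this table contains all lattice points of its convex hull. The two sets of a $C$-pair add up to $C$. The two sets of the positive or the negative pair add up to a subset of $D$. For the positive pair this sum contains $(1,1)$ exactly when the bit is $1$, and for the negative pair exactly when the bit is $0$.

In contrast, sums across pairs do not reveal the bit.

**Lemma 3.2.** *Take two pairs for the same bit, not both positive and not both negative. Add the first set of the first pair to the second set of the second pair. The result does not depend on the bit. It is the set of integer solutions of inequalities with normals among $\pm(1,0),\pm(0,1),\pm(2,-1)$.*

*Proof.* Let $B$ be a box with at least two rows. For $z\in B$ we have
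$$z+(1,1)=\bigl(z+(0,1)\bigr)+(1,0)=\bigl(z-(0,1)\bigr)+(1,2),$$
and one of $z\pm(0,1)$ lies in $B$. Hence $B+D=B+E+U$. For both values of the bit, the sums are therefore as follows, with rows indexed by the first pair:

| | positive | negative | $C'$-pair |
|---|---|---|---|
| positive | | $D+U$ | $W+E+U$ |
| negative | $E$ | | $W+E$ |
| $C$-pair | $R+E$ | $R+E+U$ | $R+W+E$ |

The set $D+U$ is described by $0\le y\le4$ and $0\le2x-y\le2$. For $B=[0,s]\times[0,t]$ with $t\ge1$, the set $B+U$ is described by $0\le x\le s+1$, $0\le y\le t+2$ and $-t\le2x-y\le2s$. The other sums are boxes. ∎

### 3.3. The construction

Let $\varphi(\beta,\gamma)$ be a formula in conjunctive normal form, with $\beta\in\{0,1\}^n$ and $\gamma\in\{0,1\}^p$. Let $1\le k\le n$ and $p\ge1$. Call $\alpha\in\{0,1\}^k$ *good* if for every $\beta$ with $(\beta_1,\dots,\beta_k)=\alpha$ there is a $\gamma$ satisfying $\varphi(\beta,\gamma)$. The existence of a good $\alpha$ is $\Sigma_3^p$-complete (Stockmeyer, 1976; Wrathall, 1976).

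We may assume that no clause repeats a variable. We append two new variables to $\beta$ and add both as positive literals to every clause. This does not change which $\alpha$ are good. Let $S\subseteq\{0,1\}^{n+p}$ be the set of satisfying assignments. Now every coordinate takes both values on $S$. Moreover, the number of true literals in a clause has minimum $1$ on $S$, and its maximum is the length of the clause.

We work in $\mathbb Z^{n+p}\times(\mathbb Z^2)^k$, whose factors we call *blocks* $0,1,\dots,k$. Let $Q$ be the box $[-2,4]^2$, and put
$$Z_0=\{0,1\}^n\times\{-1,0,1\}^p\times Q^k .$$
The points $z_\beta=(\beta,0,(1,1),\dots,(1,1))$ of $Z_0$ are called *critical*.

For each label $j$ and each $\alpha$ we define sets $X_j(\alpha)$ and $Y_j(\alpha)$. Both are products over the blocks, so we specify one pair of factors per block. In block $i\ge1$ the pair is taken for the bit $\alpha_i$.

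1. The *formula label* has $(S,\ \{0\}^n\times\{-1,0\}^p)$ in block $0$ and $Q$-pairs elsewhere.
2. For $1\le i\le k$, the label $i^+$ has $(\{(\beta,0):\beta\in\{0,1\}^n,\ \beta_i=0\},\ \{0\})$ in block $0$, the positive pair in block $i$, and $Q$-pairs elsewhere. The label $i^-$ is defined in the same way, with $\beta_i=1$ and the negative pair.
3. A *box label* belongs to a box $C_0\times\dots\times C_k\subseteq Z_0$. It has $(C_0,\{0\})$ in block $0$ and the $C_i$-pair in block $i$. We use the $2(p+2k)$ boxes obtained from $Z_0$ by requiring one of the last $p+2k$ coordinates to be smaller, or to be larger, than its value at the critical points. We use one further label $o$, for the box $\{0\}\times([2,4]^2)^k$.

There are at least six labels. For $j\ne l$, Lemma 3.2 shows that
$$Z_{jl}=X_j(\alpha)+Y_l(\alpha)$$
does not depend on $\alpha$. We define
$$F=\bigl(\{0\}\times Z_0\bigr)\ \cup\ \bigcup_{j\ne l}\bigl(\{e_j-e_l\}\times Z_{jl}\bigr).$$

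**Lemma 3.3.** *The sets $X_j(\alpha)+Y_j(\alpha)$, $j\in J$, lie in $Z_0$. They cover $Z_0$ if and only if $\alpha$ is good.*

*Proof.* The inclusion holds in each block. The box labels cover exactly the non-critical points. One of the labels $i^+,i^-$ covers $z_\beta$ if and only if $\beta_i\ne\alpha_i$. The formula label covers $z_\beta$ if and only if $(\beta,\gamma)\in S$ for some $\gamma$. ∎

**Lemma 3.4.** *The set $F$ is a sumset if and only if there is a good $\alpha$.*

*Proof.* If $\alpha$ is good, then by Lemma 3.3 the set $F$ is the sum of $\bigcup_j\{e_j\}\times X_j(\alpha)$ and $\bigcup_j\{-e_j\}\times Y_j(\alpha)$.

Conversely, let $F=X+Y$ with $|X|,|Y|\ge2$. The projections of $X$ and $Y$ to $\mathbb Z^J$ add up to $M$.

Suppose one projection is a point, say $X=\{t\}\times X'$. Then $X'$ is a summand of every $Z_{jl}$. The factor of $Z_{o,1^+}$ in block $0$ is a point, so $X'$ is constant in block $0$. In block $i\ge1$, the factor of $Z_{i^-,i^+}$ is $E$. Thus $X'$ projects there to a point or to a translate of $E$. The latter is impossible, because the factor of $Z_{i^+,i^-}$ is $D+U$, in which $(1,1)$ has no horizontal neighbor. Hence $|X|=1$, a contradiction.

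By Lemma 3.1 we may now assume that $X=\bigcup_j\{e_j\}\times X_j$ and $Y=\bigcup_j\{-e_j\}\times Y_j$. Then
$$X_j+Y_l=Z_{jl}\quad(j\ne l),\qquad\bigcup_j(X_j+Y_j)=Z_0. \tag{1}$$
We may still translate all $X_j$ by one vector and all $Y_j$ by its negative. Let $\pi_i$ be the projection to block $i$. By (1), we can arrange that $\pi_0X_o=\{0\}$ and that $(\pi_iX_{i^-},\pi_iY_{i^+})$ is $(O,E)$ or $(E,O)$ for each $i\ge1$. Put $\alpha_i=0$ in the first case and $\alpha_i=1$ in the second.

In each block $i$, at least one $X_j$ now has the same projection as $X_j(\alpha)$. Furthermore,
$$\pi_iX_j+\pi_iY_l=\pi_iX_j(\alpha)+\pi_iY_l(\alpha)\qquad(j\ne l).$$
Polytopes can be cancelled from Minkowski sums, and the bipartite graph of pairs $j\ne l$ is connected. Consequently, for all $j$,
$$\operatorname{conv}\pi_iX_j=\operatorname{conv}\pi_iX_j(\alpha),\qquad\operatorname{conv}\pi_iY_j=\operatorname{conv}\pi_iY_j(\alpha).$$
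The factors of $X_j(\alpha)$ and $Y_j(\alpha)$ contain all lattice points of their convex hulls. Therefore $X_j\subseteq X_j(\alpha)$ and $Y_j\subseteq Y_j(\alpha)$. By (1) and Lemma 3.3, $\alpha$ is good. ∎

### 3.4. The set $F$ as a fiber

**Lemma 3.5.** *In polynomial time one can compute $A$ and $b$ such that $P^I_b$ is tight and is the image of $F$ under an injective integral affine map. One can also compute the maximum of each coordinate on $P^I_b$. All these numbers are polynomially bounded.*

*Proof.* Write $h(T,a)=\max_{x\in T}a^\top x$. Let $\mathcal N$ consist of the unit vectors, the vector $(2,-1)$ in each planar block, the coefficient vectors of the clause inequalities, and the negatives of all these.

The factor of $Z_{jl}$ in block $0$ is $S$ or a box. Together with Lemma 3.2, this shows that each $T\in\{Z_0\}\cup\{Z_{jl}\}$ is the set of integer solutions of $a^\top x\le h(T,a)$, $a\in\mathcal N$. The values $h(S,a)$ are known from our preparation of $\varphi$. Hence all values of $h$ used below are easy to compute.

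Put $K=8\max_{a\in\mathcal N}\|a\|_1$. We claim that $F$ is the set of integer solutions $(\mu,x)$ of the following system, where $j\ne l$ and $a\in\mathcal N$:
$$\textstyle\sum_j\mu_j=0,\qquad-1\le\mu_j\le1,\qquad\mu_j+\mu_l\le1, \tag{2}$$
$$a^\top x\le h(Z_{jl},a)+K(2-\mu_j+\mu_l), \tag{3}$$
$$\textstyle a^\top x\le h(Z_0,a)+\sum_j\mu_j\,h(X_j(0),a). \tag{4}$$

The integer solutions of (2) form $M$. For $\mu=e_j-e_l$, (3) forces $x\in Z_{jl}$. For $\mu=0$, (4) forces $x\in Z_0$.

Conversely, (3) holds on $F$, because all $x$-coordinates lie in $[-2,6]$ and $2-\mu_j+\mu_l\ge1$ unless $\mu=e_j-e_l$. Inequality (4) clearly holds at $\mu=0$. It holds at $\mu=e_j-e_l$ because $X_l(0)+Y_l(0)\subseteq Z_0$ gives
$$h(Z_{jl},a)=h(X_j(0),a)+h(Y_l(0),a)\le h(X_j(0),a)+h(Z_0,a)-h(X_l(0),a).$$
This proves the claim.

Introduce a slack variable for each inequality. For fixed $\mu$, every variable is a constant plus $a^\top x$ for some $a\in\mathcal N\cup\{0\}$. We can thus find its minimum and maximum on $F$ by running through $M$. Subtracting the minima gives the required fiber. ∎

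**Theorem 3.6.** *Recognizing atomic fibers is $\Pi_3^p$-complete, even for unary data.*

*Proof.* Combine Lemmas 2.2, 2.5, 3.4 and 3.5. ∎

## 4. The case of fixed dimension: One equation in three variables

We now show that the lattice points of a triangle can encode the partition problem. Gao and Lauder (2001) encode that problem in the edges of an explicitly given polygon. Our edges will instead appear in the integer hull of the triangle. We prescribe their residues through a continued fraction, a device taken from Nguyen and Pak (2017).

**Theorem 4.1.** *Recognizing atomic fibers of positive $1\times3$ matrices is coNP-complete.*

*Proof.* Let positive integers $a_1,\dots,a_{k-2}$ with sum $2B$ be an instance of the partition problem. Put
$$a_{k-1}=a_k=-B,\qquad m=1+2B\,a_1\cdots a_{k-2}.$$
All $a_i$ are coprime to $m$, and all subset sums lie strictly between $-m$ and $m$. Hence the instance is solvable exactly when $\sum_{i\in I}a_i\equiv0\pmod m$ for some nonempty proper subset $I$ of $[k]=\{1,\dots,k\}$.

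*The triangle.* Define $v_i=(q_i,p_i)$ by
$$v_0=(1,0),\qquad v_1=(a_1+3m,1),\qquad v_{i+1}=t_iv_i-v_{i-1}\quad(1\le i<k).$$
Here $t_i\in\{4,\dots,m+3\}$ is chosen so that $q_{i+1}\equiv a_{i+1}\pmod m$, which is possible because $q_i$ is invertible modulo $m$. These vectors have polynomial size. They satisfy $\det(v_i,v_{i+1})=1$ and $q_{i+1}\ge3q_i$. In particular, they are primitive and their slopes increase.

Let $\lambda(x,y)=p_kx-q_ky$ and $r_i=\lambda(v_i)$. Then $r_k=0$ and $r_{k-1}=1$, and the recurrence gives $r_i\ge3r_{i+1}$. With $N=q_1+\dots+q_k$, put
$$F=\{(x,y)\in\mathbb Z^2:\ \lambda(x,y)\ge0,\ x+my\ge0,\ x\le N\}.$$

The map $(x,y)\mapsto(\lambda(x,y),\,x+my,\,N-x)$ sends $F$ into the fiber
$$mz_1+q_kz_2+(mp_k+q_k)z_3=(mp_k+q_k)N,\qquad z\in\mathbb Z_+^3 .$$
It is onto. Indeed, for $x=N-z_3$ the equation reads $q_k(z_2-x)=m(p_kx-z_1)$, so $y=(z_2-x)/m$ is an integer. The points $(0,0)$ and $(N,0)$ show that the fiber is tight. By Lemmas 2.2 and 2.5, it suffices to prove that $F$ is a sumset exactly when the instance is solvable.

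*The integer hull.* Suppose that $N_I=\sum_{i\in I}q_i$ is divisible by $m$. Let $T_I$ be the following convex lattice polygon. Its boundary starts at the origin, follows the vectors $v_i$, $i\in I$, in order of decreasing $i$, descends vertically to $(N_I,-N_I/m)$, and returns to the origin.

We claim that $F=T_{[k]}\cap\mathbb Z^2$. The inclusion $\supseteq$ is clear. A point $z\in F\setminus T_{[k]}$ would lie strictly above the line of some edge $v_i$ with $i<k$. Thus
$$z=\sum_{j>i}v_j+sv_i+tv_{i+1}\qquad\text{with } s,t\in\mathbb Z,\ t\ge1 .$$
The inequality $x\le N$ gives $sq_i+tq_{i+1}\le q_1+\dots+q_i<2q_i$. Hence $s\le1-3t\le-t-1$. Since $\sum_{j>i}r_j<r_i$, we get $\lambda(z)<t(r_{i+1}-r_i)<0$, a contradiction.

*Decompositions.* Let $F=X+Y$ with $|X|,|Y|\ge2$. Then $T_{[k]}=\operatorname{conv}X+\operatorname{conv}Y$, and each primitive edge $v_i$ belongs to exactly one summand. Let $I$ index those of $\operatorname{conv}X$. Its other edges can only be a vertical edge on the right and an integer multiple of $(m,-1)$. The boundary closes up, so $m$ divides $N_I$. If $I$ were empty, $X$ would be a point. If $I=[k]$, then $Y$ would be a point. So the instance is solvable.

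Conversely, let $I$ be a nonempty proper subset with $m\mid N_I$, and let $I'$ be its complement. Then $T_{[k]}=T_I+T_{I'}$. Consider $(x,y)\in F$ with $y\ge0$. The upper boundary point of $T_{[k]}$ above $x$ is a sum of upper boundary points $(x_1,y_1)\in T_I$ and $(x_2,y_2)\in T_{I'}$, one of which is a vertex. Thus $x_1,x_2\in\mathbb Z$ and $y\le\lfloor y_1\rfloor+\lfloor y_2\rfloor$.

Each polygon contains the vertical segment from its boundary point to the $x$-axis. Hence $(x,y)$ is a sum of lattice points of $T_I$ and $T_{I'}$. For $y\le0$ the same argument applies to the lower boundaries. Therefore $F$ is a sumset. ∎

We can now answer Hemmecke's question. As in Barvinok and Woods (2003), a *short* rational function is a sum, of polynomial encoding length, of terms
$$\frac{\gamma\,\xi^{e}}{(1-\xi^{g_1})\cdots(1-\xi^{g_s})}\qquad(\gamma\in\mathbb Q,\ e\in\mathbb Z,\ g_j\in\mathbb Z\setminus\{0\}),$$
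where $s$ is bounded by a constant.

**Corollary 4.2.** *If the generating functions $\sum_{b:\,P^I_b\text{ atomic}}\xi^b$ of positive $1\times3$ matrices have short representations, then $\mathrm{NP}\subseteq\mathrm{P/poly}$. If these can be computed in polynomial time, then $\mathrm P=\mathrm{NP}$.*

*Proof.* We may make all $g_j$ positive. The coefficient of $\xi^b$ in a term is then $\gamma$ times the number of solutions $x\in\mathbb Z^s_+$ of $g^\top x=b-e$. In fixed dimension this number can be computed in polynomial time (Barvinok, 1994). A short representation for $A$ thus lets us decide atomicity for every $b$. With Theorem 4.1, this proves the second assertion.

For the first assertion we need one matrix that serves all instances of a given size. Consider systems $Hx=\mathbf 1$, $x\in\{0,1\}^n$, with $H\in\{0,1\}^{n\times n}$. Their solvability is NP-complete. Encode a circuit that checks $Hx=\mathbf 1$, with both $H$ and $x$ as inputs, by equations in $0/1$ variables as in Section 6.2. Add equations that fix the inputs $H$, and aggregate in base $6$. This gives positive weights $w_1,\dots,w_\ell$ that depend only on $n$, and a target $\theta(H)$ that is a subset sum exactly when the system is solvable. Put $\Omega=\sum_i w_i$.

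We construct a matrix depending only on these weights whose atomic fibers decide all targets $0<\theta<\Omega$. Choose $L$ with $2^L>2\Omega$. Let $a_1,\dots,a_k$ consist of the numbers $w_i$, the numbers $-2^t$ for $0\le t<L$, each taken twice, and a final zero. We give each of the two copies of the negative powers its own group. We then modify the list so that any chosen members of a group can be linked into a single item.

To do this, let $G>2(\Omega+2^{L+1})$ be an integer, and assign to each negative power $u$ a distinct tag $g_u\in\{G,G^2,\dots,G^{2L}\}$. Replace $u$ by all the numbers $u+g_u-g_{u'}$, where $u'$ runs through its group. Replace the final zero by a last entry $w_1$, removing the earlier copy of $w_1$. All entries of the new list $a_1,\dots,a_k$ are nonzero.

Given $\theta$, choose the binary digits of $\theta$ in the first group and those of $\Omega-\theta$ in the second. Order the chosen members of each group cyclically, and select the entry $u+g_u-g_{u'}$ with $u'$ the successor of $u$. Let $I_\theta$ index these entries and all $w_i$. In a zero-sum subset of $I_\theta$ the tags must cancel, so it contains each cycle entirely or not at all. Hence $I_\theta$ has sum zero, and it has a nonempty proper zero-sum subset exactly when $\theta$ is a subset sum of the $w_i$.

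Now run the construction of Theorem 4.1 on the whole list, with $m=1+\bigl(\sum_i|a_i|\bigr)\prod_i|a_i|$. The resulting matrix does not depend on $\theta$. Take $N=N_{I_\theta}$, and note that $k\in I_\theta$. We check that the lattice points of the triangle are those of $T_{I_\theta}$. A lattice point strictly above the line of an edge $v_i$, with $i\in I_\theta$ and $i<k$, has the form $\sum_{j\in I_\theta,\,j>i}v_j+sv_i+tv_{i+1}$ with $t\ge1$. Both estimates in the integer hull argument remain valid when summands are omitted, so such a point is not in the triangle. The analysis of decompositions is unchanged. Thus this fiber fails to be atomic exactly when $\theta$ is a subset sum. A short representation for this one matrix is therefore polynomial advice for all instances of size $n$. ∎

## 5. Irreducible networks with two commodities

It is known that two-commodity flows can simulate linear systems (Itai, 1978; De Loera and Onn, 2006). We give a direct simulation of this kind, because we need the resulting fiber to be tight.

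**Theorem 5.1.** *For integral routings, recognizing irreducible networks is $\Pi_3^p$-complete in both the node-arc and the path formulation. This holds even for two commodities and unary data.*

*Proof.* Start from the system $Ay=b$ of Lemma 3.5. Let $u_j$ be the maximum of $y_j$ on the fiber, and put $\bar y_j=u_j-y_j$. Substitute $\bar y_j-u_j$ for $-y_j$, and repeat terms according to their coefficients. Equation $i\ge1$ then says that a sum of terms $y_j$ and $\bar y_j$ equals a constant $\tilde b_i\ge0$.

Let variable $j$ have $r_j\ge1$ occurrences, indexed by $\rho\in\mathbb Z/r_j\mathbb Z$. For each occurrence we create two *central arcs* $e^+_{j\rho}$ and $e^-_{j\rho}$, each with its own end nodes. They represent $y_j$ and $\bar y_j$, respectively. The arc representing the occurring term is assigned to the equation in which the term occurs. The other arc is assigned to a new equation $0$.

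Put $\delta=\sum_jr_ju_j$ and $\tilde b_0=\delta-\sum_{i\ge1}\tilde b_i$. Equation $0$ follows from the other equations, and $\tilde b_0\ge0$ because the fiber is nonempty. We add the following arcs.

1. For each $i\ge0$, there is an arc from $s_1$ to a new node $w_i$, with capacity $\tilde b_i$.
2. For each central arc assigned to equation $i$, there is an arc from $w_i$ to its tail and an arc from its head to $t_1$.
3. For each occurrence, there is an arc from $s_2$ to a new node $L_{j\rho}$, and there are arcs from $L_{j\rho}$ to the tails of $e^+_{j\rho}$ and $e^-_{j\rho}$.
4. For each occurrence, there are arcs from the heads of $e^-_{j\rho}$ and $e^+_{j,\rho+1}$ to a new node $R_{j\rho}$, and there is an arc from $R_{j\rho}$ to $t_2$.

Every arc outside item 1 belongs to one variable $j$ and receives capacity $u_j$. Commodity $l\in\{1,2\}$ has demand $\delta$ from $s_l$ to $t_l$.

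Every $s_l$–$t_l$ path uses exactly one central arc, and every central arc lies on exactly one such path. So path flows and arc flows correspond under a linear bijection that is independent of the capacities and demands. The two formulations therefore have the same splits.

The central arcs have total capacity $2\delta$. The arcs leaving $s_1$, those leaving $s_2$, and those entering $t_2$ each have total capacity $\delta$. Every routing saturates all of these arcs.

Conservation at the nodes $L_{j\rho}$ and $R_{j\rho}$ now shows that commodity $2$ has the same value $y_j$ on all arcs $e^-_{j\rho}$, and the value $\bar y_j$ on all arcs $e^+_{j\rho}$. Commodity $1$ has the complementary values. Conservation at the nodes $w_i$ says exactly that $Ay=b$. Conversely, each $y\in P^I_b$ gives a routing in this way.

Every path flow and every slack variable is one of the functions $0$, $y_j$, $\bar y_j$. Each of them has minimum $0$. Thus the fiber of the path formulation is tight, and it is an injective integral affine image of $P^I_b$. By Lemmas 2.2 and 3.4, the network is irreducible if and only if there is no good $\alpha$. Membership follows from Lemma 2.5. ∎

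A quality-of-service constraint can take the place of the second commodity.

**Corollary 5.2.** *In the integral path formulation with a bound on the delay of admissible paths, irreducibility is $\Pi_3^p$-complete for one commodity.*

*Proof.* Add arcs $(s,s_1),(s,s_2),(t_1,t),(t_2,t)$ of capacity $\delta$, and route $2\delta$ units from $s$ to $t$. Give $(s,s_2)$ and $(t_1,t)$ delay $1$ and all other arcs delay $0$. Admit the paths of delay at most $1$.

The new arcs are saturated, and no admissible path passes through both $s_2$ and $t_1$. Hence the paths through $s_1$ and $t_2$ carry no flow. We obtain the previous fiber with some additional zero coordinates. ∎

## 6. Survivable networks with one commodity

In this section the digraph has two nodes and a set $A$ of parallel arcs. The two formulations then coincide. We work with fractional routings and allow splits with real parts. Lemma 2.4 transfers the results on integer parts to integral routings. We write $c(S)=\sum_{a\in S}c_a$.

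### 6.1. Splits of two-node networks

**Lemma 6.1.** *Let $0<d<c(A)$ and $0\le(c',d')\le(c,d)$. Then $(c',d')$ is a part of a split if and only if $c'(S)-d'$ lies between $0$ and $c(S)-d$ for all $S\subseteq A$.*

*Proof.* The maximum of $f(S)$ over all routings $f$ is $\min(c(S),d)$. This quantity is additive over the two parts exactly when $c'(S)-d'$ and $c''(S)-d''$ do not have opposite signs. That is the stated condition, so it is necessary.

Conversely, the condition for $S=A$ makes both parts feasible. For weights $\omega_1\ge\dots\ge\omega_{|A|}$, put $\omega_{|A|+1}=0$. The greedy algorithm gives
$$\max_f\omega^\top f=\sum_i(\omega_i-\omega_{i+1})\min\bigl(c(\{1,\dots,i\}),d\bigr).$$
Hence the support functions of the two parts add up to that of the network. ∎

### 6.2. A network for a hypergraph

Let $V=\{v_1,\bar v_1,\dots,v_n,\bar v_n\}$. We consider a hypergraph on $V$ whose edges have at least two elements. It is given by a circuit with auxiliary inputs: a set is an edge if its incidence vector is accepted for some auxiliary input. We assume that each pair $\{v_i,\bar v_i\}$ is accepted for every auxiliary input.

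We first apply the usual reduction to subset sum. A NAND gate with inputs $x,y$ and output $z$ is expressed by $x+y+2z+s=3$, with a new $0/1$ variable $s$. We require the final output to be $1$ and aggregate all equations in base $6$. This gives a set $Y$, weights $a_i\in\mathbb Z_+$ for $i\in V\cup Y$, and a target $T$. The edges are exactly the sets $S\cap V$ with $S\subseteq V\cup Y$ and $a(S)=T$.

We discard the elements of $Y$ of weight zero. By evaluating the circuit we find a set $S_*\subseteq V\cup Y$ with $a(S_*)=T$ and $S_*\cap V=\{v_1,\bar v_1\}$.

Let $\mathcal T$ be the smallest set that contains $0$, $1$, $T+1$, $a(V)+1$ and all these weights, and is closed under $t\mapsto\lfloor t/2\rfloor$ and $t\mapsto\lceil t/2\rceil$. It has polynomial size. For each $t\in\mathcal T$ we add two *helpers* $h_t,h_t^*$ of weight $T+1+t$. The helpers are too heavy to occur in a set of weight $T$. Their purpose is to force every split to scale all weights by the same factor.

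Let $I$ consist of $V$, $Y$ and the helpers. Let $\mathcal R$ consist of $S_*$ and all sets of one or two helpers. The network has one arc for each $i\in I$, with
$$c_i=2na_i+1\quad(i\in V),\qquad c_i=2na_i\quad(i\in I\setminus V).$$
Its demand is $d=2c(I)$. It also has the following *large arcs*: two arcs $g,g^*$ of capacity $c(I)$, and for each $R\in\mathcal R$ an arc $g_R$ of capacity $d-c(R)$.

Any two large arcs can carry the whole demand, and there are more than two of them. So the network survives the failure of any arc. Every arc can also be saturated. The routing polytope, with its slack variables, is therefore tight.

**Definition 6.2.** A vector $w\in[0,1]^V$ is *admissible* if, with $\tau=w(\{v_1,\bar v_1\})$,
$$0\le w(e)-\tau\le|e|-2\qquad\text{for every edge }e .$$

For an admissible $w$, every pair $\{v_i,\bar v_i\}$ has weight $\tau$, so $w(V)=n\tau$. We extend $w$ by zero to $I$.

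**Lemma 6.3.** *The parts of the splits of this network are exactly the vectors given by*
$$c'_i=n\tau a_i+w_i\quad(i\in I), \tag{5}$$
$$d'=2c'(I),\qquad c'_g=c'_{g^*}=c'(I),\qquad c'_{g_R}=d'-c'(R), \tag{6}$$
*where $w$ is admissible. The correspondence is linear and injective, and it sends $\mathbf 1$ to $(c,d)$. A part is integral if and only if $w$ is.*

*Proof.* Let $(c',d')$ be a part. The sets $\{g,g^*\}$, $I\cup\{g\}$, $I\cup\{g^*\}$ and $R\cup\{g_R\}$ have capacity $d$, so Lemma 6.1 gives (6). Applied to $S\cup\{g_R\}$, the same lemma shows that
$$c'(S)-c'(R)\ \text{ lies between }0\text{ and }c(S)-c(R)\qquad(S\subseteq I,\ R\in\mathcal R). \tag{7}$$

Put $\kappa=c'_{h_1}-c'_{h_0}$. We apply (7) to the following choices of $S$ and $R$.

- The sets $\{h_t^*\}$ and $\{h_t\}$ give $c'_{h_t^*}=c'_{h_t}$.
- For $t\ge2$, the sets $\{h_{\lfloor t/2\rfloor},h^*_{\lceil t/2\rceil}\}$ and $\{h_0,h_t\}$ give $c'_{h_t}=c'_{h_0}+\kappa t$ by induction.
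- The sets $\{h_0,h_0^*\}$ and $\{h_{T+1}\}$ give $c'_{h_0}=\kappa(T+1)$.
- For $i\in V\cup Y$, the sets $\{h_0,i\}$ and $\{h_{a_i}\}$ show that $w_i:=c'_i-\kappa a_i$ lies in $[0,1]$ on $V$ and vanishes on $Y$.
- The sets $\{h_0\}\cup V$ and $\{h_{a(V)+1}\}$ give $w(V)=\kappa$.
- The sets $S$ with $a(S)=T$, together with $R=S_*$, show that $w$ is admissible.

Thus $\kappa=n\tau$, and (5) holds. The formulas for $\kappa$ and $w_i$ also prove the assertions on injectivity and integrality.

Conversely, let $w$ be admissible. Then $\mathbf 1-w$ is admissible too, and the two vectors give non-negative pairs that add up to $(c,d)$. By Lemma 6.1, it suffices to show that for each set $S$ of arcs, one of the inequalities $c'(S)\le d'$ and $c'(S)\ge d'$ holds for all admissible $w$.

If $S$ contains two large arcs, then $c'(S)\ge d'$. If it contains no large arc, or only $g$, or only $g^*$, then $c'(S)\le d'$. In the remaining case $S=S_0\cup\{g_R\}$ with $S_0\subseteq I$, and
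$$c'(S)-d'=w(V)\bigl(a(S_0)-a(R)\bigr)+w(S_0)-w(R).$$
This is non-negative if $a(S_0)>a(R)$ and non-positive if $a(S_0)<a(R)$.

Finally, let $a(S_0)=a(R)$. If $R$ consists of helpers, the expression equals $w(S_0)\ge0$. If $R=S_*$, then $S_0$ contains no helper and $e=S_0\cap V$ is an edge. The expression then equals $w(e)-\tau\ge0$. ∎

### 6.3. Integral and real decompositions

**Theorem 6.4.** *Recognizing irreducible networks is $\Pi_2^p$-complete for fractional routings, and also for integral routings of one commodity in the node-arc formulation. Both statements hold even for arc-survivable networks with two nodes.*

*Proof.* Consider a sentence $\exists\alpha\in\{0,1\}^{n-1}\ \forall\beta\ \psi(\alpha,\beta)$ with $n\ge2$. Deciding such sentences is $\Sigma_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976). Put
$$e_\alpha=\{v_n\}\cup\{v_i:\alpha_i=1\}\cup\{\bar v_i:\alpha_i=0\}.$$
As edges we take the $n$ pairs and those $e_\alpha$ for which $\psi(\alpha,\beta)$ fails for some $\beta$.

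By Lemma 6.3, the network is reducible exactly when there is an admissible $w\in\{0,1\}^V$ other than $0$ and $\mathbf 1$. Such a vector has $\tau=1$, so admissibility means that it is non-constant on every edge.

After replacing $w$ by $\mathbf 1-w$ if necessary, we have $w_{v_n}=1$. The conditions for the pairs then say that $w$ is the incidence vector of some $e_\alpha$. This vector is constant on $e_{\alpha'}$ exactly when $\alpha'=\alpha$. Hence it is admissible exactly when $e_\alpha$ is not an edge. The network is therefore reducible if and only if the sentence is true. Membership follows from Lemma 2.5. ∎

**Corollary 6.5.** *Deciding whether a rational polytope given by inequalities is indecomposable is NP-complete, even for polytopes of the form $\{f:0\le f\le c,\ \sum_af_a=d\}$.*

*Proof.* Take $n=2$ and the edges $\{v_1,\bar v_1\}$, $\{\bar v_1,v_2\}$ and $\{v_2,\bar v_2\}$. Let $\{v_1,v_2\}$ be a further edge exactly when a given formula is satisfiable.

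If it is satisfiable, the graph is connected and contains a triangle. Every admissible $w$ is then constant, so all parts are multiples of $(c,d)$. Otherwise the incidence vector of $\{v_1,v_2\}$ is admissible, and it gives a part that is not such a multiple. Since the polytope is tight, the description of summands in the proof of Lemma 2.5 shows that it is indecomposable exactly in the first case. ∎

## Conclusions

The complexity of recognizing irreducible networks rises by one level of the polynomial hierarchy when a second integral commodity is added in the node-arc formulation. Already for one commodity, no polynomial-time algorithm with access to an integer programming oracle can recognize them, unless the hierarchy collapses. A column generation method for the reformulation should therefore be prepared to work with columns that are not certified to be irreducible.

One case remains unresolved. For one commodity in the integral path formulation, with all paths admitted, our results show that irreducibility is $\Pi_2^p$-hard and belongs to $\Pi_3^p$. We do not know its exact complexity.
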